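# The Optimal Trade-off Between Load, Uplink and Feedback in Approximate Gradient Coding with Heterogeneous Stragglers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a sum of $n$ bounded gradients can be recovered from $k$ worker nodes that straggle independently with unequal probabilities. Each data partition is stored $d$ times on average, the master node broadcasts $F\le k$ bits about who has finished, and each finished worker uploads $b$ gradient-sized vectors. For fixed $d$ and straggler probabilities bounded away from 0 and 1, the minimax normalized error of linear codes is of order

$$\frac1n+\Big(\max_{1\le u\le d}\,(F+1)^{d-u}\min\{k^u,kb\}\Big)^{-1}.$$

The lower bound also holds for arbitrary nonlinear, randomized and biased codes that upload $b$ bits per coordinate. Thus conventional gradient codes have error $\Omega(1/k)$ at every fixed load, whereas one broadcast of $k$ bits reduces it to $\Theta(k^{-d})$ with the same uplink. We also find the limit under unrestricted communication, with its asymptotically sharp constant. It is the reciprocal of the $d$-th elementary symmetric polynomial of the workers' odds of responding.

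## 1 Introduction

Large models are trained by dividing the data among worker nodes and summing their partial gradients at a master node. A worker that misses the deadline of an iteration, called a *straggler*, leaves a gap in this sum. *Gradient coding* [2] fills the gap by storing each data partition on several workers. Exact recovery requires more copies than there are stragglers, which is expensive in a large cluster.

*Approximate gradient coding* accepts a residual error in return for a small computation load $d$. Constructions use expander graphs [3], fractional repetition and sparse random graphs [4], and pairwise balanced placements [5]. For a common straggler probability $p$, Glasgow and Wootters [6] showed that the weights an unbiased code gives to the partitions have average variance at least $p^d/(1-p^d)$. They also gave expander codes that nearly meet this bound. Recent work reduces the message length as well [8].

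Song and Choi [1] considered unequal straggler probabilities $p_i$. They asked for the unbiased code with the smallest error in the gradient sum itself, assuming only that each partial gradient is bounded. With fixed coefficients they obtained the normalized value $1/\sum_i\delta_i^{-1}$, where $\delta_i=p_i/(1-p_i)$. Neither this value nor the guarantees of their communication-efficient variant [7] improve with $d$. This leaves open how much replication is worth when the code is unrestricted, and what communication is needed to realize that worth.

Two other lines of work bear on this question. Ramamoorthy, Meng and Girimaji [9] let the master broadcast the state of the cluster before the workers encode, in order to use partial computations. We adopt this form of feedback. In sampling theory, Klusowski and Wu [10] estimated the number of edges of a graph from sampled vertices using weights with zero covariance, and proved matching minimax rates. Their weights are the case $d=2$, with equal probabilities, of those used here. Aronow and Lopatto [11] proved a lower bound for unbiased estimation of a bounded total, which corresponds to the term $1/n$ in our results.

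In this paper, we answer both parts of the question. Every *set* of workers can be made to act as a virtual worker, and distinct sets are uncorrelated even when they overlap. Load $d$ therefore provides $\binom kd$ virtual workers, and we show that no protocol does essentially better (Theorem 1). Without feedback, the error is at least inversely proportional to the total uplink, for nonlinear codes too (Theorem 2). Our main result is the trade-off between these extremes (Theorem 3). It implies that error $O(k^{-d})$ takes $O(\log k)$ uplink bits per coordinate with $k$ bits of feedback, but $\Omega(k^{d-1})$ with $o(k)$ bits of feedback.

## 2 Preliminaries

### 2.1 Distributed Learning with Gradient Coding and Feedback

Consider $n$ data partitions with gradients $g_1,\dots,g_n\in\mathbb R^l$ at the current iterate. The master node wants $g=\sum_jg_j$.

In the *data distribution phase*, partition $j$ is stored on a set $\mathcal T_j\subseteq[1:k]$ of workers. This placement is fixed throughout training, so the gradients may depend on it. Its *computation load* is $\frac1n\sum_j|\mathcal T_j|$, which must be at most a given integer $d\ge1$.

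In the *local computation phase*, worker $i$ straggles independently with probability $p_i$, where $0<p_1\le\dots\le p_k<1$. Let $S$ be the set of non-stragglers and $\mathbb I_i$ the indicator of $i\in S$. For $R\subseteq[1:k]$ we write

$$\delta_i=\frac{p_i}{1-p_i},\qquad \delta_R=\prod_{i\in R}\delta_i,\qquad e_r=\sum_{|R|=r}\delta_R^{-1},\qquad \pi_j=\prod_{i\in\mathcal T_j}p_i .$$

Empty products equal 1. Note that $e_r=\Pr(|S|=r)/\Pr(S=\emptyset)$.

In the *gradient update phase*, the master forms an estimate $\hat g$. An *estimator* is any measurable function of $S$, of a shared random seed, and of those $g_j$ with $\mathcal T_j\cap S\ne\emptyset$. The seed is independent of $S$ and of the gradients. This covers every protocol among the master and the non-stragglers.

An *$(F,b)$-code*, for integers $0\le F\le k$ and $b\ge1$, is an estimator computed in three steps:

1. The master learns $S$ and broadcasts $F$ bits determined by $S$ and the seed.
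2. Each worker in $S$ uploads a message determined by its gradients, the broadcast and the seed.
3. The master decodes from these messages, $S$ and the seed.

In a *linear* code, the messages lie in $\mathbb R^{bl}$, and the encoders and decoder are linear for each $S$ and seed. In a *digital* code, the messages lie in $\{0,1\}^{bl}$, and the encoders and decoder are arbitrary. The schemes of [1–6] are linear $(0,1)$-codes. More than $k$ bits of feedback would be useless, since $k$ bits describe $S$.

### 2.2 Motivations

Let every $p_i=1/2$, and store one partition on each of the $n=\binom k2$ pairs of workers. The natural unbiased estimator gives weight $4/3$ to every available partition. The weights of two pairs that share a worker then have covariance $1/9$. For equal gradients, the relative squared error is of order $1/k$.

Now give a partition weight 2 if *exactly one* of its workers responds, and weight 0 otherwise. These weights also have mean 1, and they are pairwise independent. The relative squared error drops to $1/\binom k2$, although each weight has become noisier. This is the effect found in [10], and bounds on the variance of individual weights do not detect it.

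However, a worker cannot combine its gradients with these weights unless it knows who else has responded. We will show that no coding technique removes this obstacle.

## 3 Gradient Coding with Virtual Worker Nodes

We use the gradient model of [1].

**Assumption 1** (Boundedness of gradient). $\|g_j\|^2\le C$ for all $j\in[1:n]$.

The design problem, over placements and estimators, is

$$(\mathbf{P1})\qquad\text{minimize}\quad \mathcal E=\frac1{n^2C}\,\sup_{\|g_j\|^2\le C}\mathbb E\|g-\hat g\|^2\qquad\text{subject to}\quad \frac1n\sum_j|\mathcal T_j|\le d .$$

All our constructions are unbiased. The lower bounds of Theorems 1–3 hold for biased estimators as well.

Define

$$\eta_i=1-\frac{\mathbb I_i}{1-p_i},\qquad \eta_R=\prod_{i\in R}\eta_i .$$

Then $\eta_i=1$ for a straggler and $\eta_i=-\delta_i$ otherwise. Since $\mathbb E\eta_i=0$ and $\mathbb E\eta_i^2=\delta_i$, independence gives

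$$\mathbb E[\eta_R\eta_{R'}]=\delta_R\,\mathbf 1[R=R'].\tag{1}$$

Up to scaling, these functions are the biased Fourier basis [12]. For nonempty $R$, the weight $1-\eta_R$ has mean 1 and variance $\delta_R$, and it vanishes when all of $R$ straggles. We therefore regard $R$ as a *virtual worker node* with straggling odds $\delta_R$.

**Lemma 1.** *For each $j$, let $\alpha_R^j\ge0$ be weights supported on the nonempty subsets of $\mathcal T_j$, with $\sum_R\alpha_R^j=1$. Put $h_R=\sum_j\alpha^j_Rg_j$. Then*

$$\hat g=\sum_R(1-\eta_R)\,h_R\tag{2}$$

*is unbiased, is computed by a linear $(k,1)$-code, and satisfies*

$$\mathbb E\|g-\hat g\|^2=\sum_R\delta_R\|h_R\|^2\le C\sum_R\delta_R\Big(\sum_j\alpha_R^j\Big)^2 .$$

The proof is given in Appendix B.1. It leads to the convex problem

$$(\mathbf{P2})\qquad\underset{\alpha\ge0}{\text{minimize}}\quad\sum_R\delta_R\Big(\sum_j\alpha^j_R\Big)^2\qquad\text{subject to}\quad\sum_{\emptyset\ne R\subseteq\mathcal T_j}\alpha_R^j=1\quad\forall j .$$

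This is problem (P3) of [1] with sets of workers in place of single workers. We have added the constraint $\alpha\ge0$, without which the inequality in Lemma 1 can fail.

### 3.1 Optimal Residual Error

Let $\kappa_l=(\mathbb E\|G\|)^2/l$ for a standard Gaussian vector $G\in\mathbb R^l$. It satisfies the standard bounds $l/(l+1)\le\kappa_l\le1$. We begin with unrestricted communication.

**Theorem 1.** *Let $d\le k$ and $\Sigma=\sum_{i=d}^k\delta_i^{-1}$.*

*(a) There is an unbiased linear $(k,1)$-code of load $d$ with*

$$\mathcal E\le\frac1{e_d}\Big(1+\frac{\binom kd-1}{n}\Big).$$

*(b) Every estimator of load at most $d$ satisfies*

$$\mathcal E\ge\frac{\kappa_l}{e_d}\Big(1-\frac{3d}{\sqrt\Sigma}\Big).$$

*(c) If $d\le\sum_i(1-p_i)$, every such estimator also satisfies $\mathcal E\ge\kappa_l/(7\sqrt d\,e_d)$.*

The proof is given in Appendix B.3. When $\Sigma/d^2$, $n/\binom kd$ and $l$ tend to infinity, the optimal value of (P1) is therefore

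$$\frac{1+o(1)}{e_d}=(1+o(1))\,\frac{\Pr(\text{no worker responds})}{\Pr(\text{exactly }d\text{ workers respond})}.$$

At $d=1$ this is the value of [1]. For equal probabilities it is asymptotic to $\delta_1^d/\binom kd$. The next theorem shows that codes without feedback fall far short of it.

**Theorem 2.** *Every $(0,b)$-code of load at most $d$ satisfies*

$$\mathcal E\ \ge\ \frac{\kappa_l}{1+B}\Big(\frac1n\sum_j\sqrt{\pi_j}\Big)^2\ \ge\ \frac{\kappa_l\,p_1^d}{1+B},$$

*where $B=kb$ for linear codes and $B=2kb$ for digital codes.*

The proof is given in Appendix B.4. Our main theorem covers every amount of feedback.

**Theorem 3.** *Fix $d\ge1$ and $\epsilon\in(0,1/2]$. There are constants $c_1,c_2>0$, depending only on $d$ and $\epsilon$, with the following property. For all $n,k,l,F,b$ and all $p_i\in[\epsilon,1-\epsilon]$, put*

$$N=\max_{1\le u\le d}\ (F+1)^{d-u}\min\{k^u,\,kb\}.$$

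*(a) Every linear or digital $(F,b)$-code of load at most $d$ has $\mathcal E\ge c_1(1/n+1/N)$.*

*(b) Some unbiased linear $(F,b)$-code of load at most $d$ has $\mathcal E\le c_2(1/n+1/N)$.*

*(c) The bound in (b) is also attained by an unbiased digital $(F,\,b\lceil d\log_2k+5\rceil)$-code. When $F=0$, it is attained by an unbiased digital $(0,5b)$-code.*

The proof is given in Appendix B.5. For $n\ge k^d$, the theorem has the following consequences.

- Without feedback, the optimal error is of order $1/(kb)+k^{-d}$. This holds for linear codes, and for digital codes with $b\ge5$.
- With one uploaded vector per worker, the optimal linear error is of order $1/(k(F+1)^{d-1})$.
- At $d=2$, the optimal linear error is of order $1/(k\min\{k,F+b\})$. One broadcast bit is worth as much as one more vector from every worker.
- Error $O(k^{-d})$ requires either $F=\Omega(k)$ or $b=\Omega(k^{d-1})$.

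Finally, storage limits may dictate the placement. Virtual workers remain near-optimal in that case, for all $n$ and all $p_i$.

**Theorem 4.** *Fix a placement with $1\le|\mathcal T_j|\le d_{\max}$ for all $j$, and let $V$ be the optimal value of (P2). The minimax error $\mathcal E^*$ of unbiased estimators on this placement satisfies*

$$\frac{\kappa_l}{2^{d_{\max}}-1}\cdot\frac V{n^2}\le\mathcal E^*\le\frac V{n^2}.$$

The proof is given in Appendix B.6.

### 3.2 Gradient Code Construction

Both schemes assign each partition wholly to one virtual worker $R$ of size $d$ and store it on the members of $R$. Thus $h_R$ is the sum of the gradients of the $n_R$ partitions assigned to $R$.

**Scheme I (full feedback).** Choose nonnegative integers $n_R$ that minimize $\sum_R\delta_Rn_R^2$ subject to $\sum_Rn_R=n$. For large $n$, the share of $R$ is proportional to $\delta_R^{-1}$. The master broadcasts $S$. Encoding and decoding are

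$$f_i=\sum_{R\ni i}\eta_{R\cap[1:i-1]}\,h_R,\qquad \hat g=\sum_{i\in S}\frac{f_i}{1-p_i}.\tag{3}$$

**Scheme II (limited feedback).** Fix $u\in[1:d]$, and call the first $k_0=\min\{F,\lfloor k/2\rfloor\}$ workers the *committee*. Let $\mathcal U$ be a maximal family of $u$-subsets of the other workers in which each worker lies in at most $b$ sets. The virtual workers are the sets $Q\cup U$, where $Q$ is a $(d-u)$-subset of the committee and $U\in\mathcal U$. The partitions are spread over them as evenly as possible.

- The master broadcasts $\mathbb I_1,\dots,\mathbb I_{k_0}$.
- A committee member $i$ uploads $f_i=\sum_{Q\ni i}\eta_{Q\cap[1:i-1]}\sum_Uh_{Q\cup U}$.
- Any other worker uploads $f_U=\sum_Q\eta_Q\,h_{Q\cup U}$ for each $U\in\mathcal U$ that contains it.

The master outputs

$$\hat g=\sum_{i\le k_0}(1-\eta_i)f_i+\sum_{U\in\mathcal U}(1-\eta_U)f_U.\tag{4}$$

A vector that nobody has uploaded has coefficient zero in (4).

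**Convergence behavior.** The error $\mathcal E$ enters the standard guarantee for stochastic gradient descent directly. Let the loss $L$ be $\mu$-smooth and bounded below, and use an unbiased code with step size $\gamma\le1/\mu$. Smoothness gives

$$\mathbb E_tL(\beta_{t+1})\le L(\beta_t)-\frac\gamma2\|\nabla L(\beta_t)\|^2+\frac{\mu\gamma^2}2\,n^2C\mathcal E .$$

Summing over iterations,

$$\frac1T\sum_{t<T}\mathbb E\|\nabla L(\beta_t)\|^2\le\frac{2(L(\beta_0)-\inf L)}{\gamma T}+\mu\gamma\,n^2C\,\mathcal E .$$

The last term is the whole contribution of the stragglers to this bound.

## 4 Numerical Comparison

The table evaluates our formulas for $k=100$, $p_i=0.2$, $n=\binom kd$ and $l\to\infty$. No training experiment is involved.

| Load $d$ | $n$ | Lower bound for all linear $(0,1)$-codes | Error of Scheme I |
|---|---|---|---|
| 1 | 100 | $2.0\times10^{-3}$ | $2.5\times10^{-3}$ |
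| 2 | 4,950 | $4.0\times10^{-4}$ | $1.3\times10^{-5}$ |
| 3 | 161,700 | $7.9\times10^{-5}$ | $9.7\times10^{-8}$ |

The value of [1] is $2.5\times10^{-3}$ at every load. At $d=3$, a broadcast of 100 bits improves on every conventional code by a factor of more than 800.

## 5 Conclusions

We determined the minimax error of gradient aggregation under heterogeneous stragglers as a function of load, uplink and feedback. At fixed load $d$, replication can reduce the error to order $k^{-d}$, and no further. Codes without feedback reach this level only with an uplink that is larger by a factor of order $k^{d-1}$. Telling the workers who has responded removes that cost.

## Appendix A Discussions

### A.1 Estimated Straggler Probabilities

Suppose the schemes use fixed estimates $\tilde p_i$ with $|1-(1-p_i)/(1-\tilde p_i)|\le\sigma$. Then $|\mathbb E\eta_R|\le\sigma^d$ for $|R|=d$, so the bias has norm at most $n\sqrt C\sigma^d$. The estimation errors multiply, as they do in doubly robust estimation.

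### A.2 Limitations

The constants in Theorem 3 depend on $d$ and $\epsilon$ and are not optimized. For digital codes with $F>0$, a factor $O(\log k)$ in the uplink separates the two bounds. Theorem 3 concerns a single common broadcast that does not depend on the gradients. Theorems 1 and 4 allow any interaction.

The schemes assume that a worker that has reported completion can still transmit. A worker must keep its vectors $h_R$ until the broadcast arrives, and there are up to $\binom{k-1}{d-1}$ of them. As in [1], the load is an average, and a small committee in Scheme II stores much of the data. Finally, the lower bounds concern one aggregation of arbitrary bounded gradients. They do not constrain optimizers that reuse gradients from earlier iterations.

## Appendix B Proofs

### B.1 Proof of Lemma 1

Since $g=\sum_Rh_R$, we have $g-\hat g=\sum_R\eta_Rh_R$, with all $R$ nonempty. Unbiasedness and the error formula follow from (1). The triangle inequality gives $\|h_R\|\le\sqrt C\sum_j\alpha_R^j$.

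Every member of $R$ can compute $h_R$. The telescoping identity

$$1-\eta_R=\sum_{i\in R}(1-\eta_i)\,\eta_{R\cap[1:i-1]}\tag{5}$$

shows that the linear $(k,1)$-code (3) computes (2). ∎

### B.2 A Gaussian Test for the Lower Bounds

For each pattern $s\subseteq[1:k]$ of non-stragglers, we construct a random vector that is correlated with $g$ but independent of everything those workers hold. The normalization of Gaussian vectors, and the resulting factor $\kappa_l$, are familiar from rounding for the positive semidefinite Grothendieck problem [13].

Let $\mathcal R$ be a finite index set, and let $W=(W_R)_{R\in\mathcal R}$ consist of independent standard Gaussian vectors in $\mathbb R^l$, independent of $S$ and the seed. For $v\in\mathbb R^{\mathcal R}$, write $W(v)=\sum_Rv_RW_R$.

**Lemma 2.** *Let $J\subseteq[1:n]$. Let unit vectors $v_j$ $(j\in J)$ and vectors $x(s)$ $(s\subseteq[1:k])$ in $\mathbb R^{\mathcal R}$ satisfy*

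$$\langle v_j,x(s)\rangle=0\quad\text{whenever }\mathcal T_j\cap s\neq\emptyset .$$

*Put $\lambda_j=\mathbb E\langle v_j,x(S)\rangle$ and $X(s)=W(x(s))$. Take $g_j=\sqrt C\,W(v_j)/\|W(v_j)\|$ for $j\in J$, and $g_j=0$ otherwise. Then, for any estimator and any fixed seed with finite mean squared error,*

$$\mathbb E\langle g-\hat g,X(S)\rangle=\sqrt{C\kappa_l l}\,\sum_{j\in J}\lambda_j .\tag{6}$$

*Consequently,*

$$n^2\mathcal E\ge\kappa_l\,\frac{(\sum_{j\in J}\lambda_j)^2}{\mathbb E\|x(S)\|^2}.\tag{7}$$

*For unbiased estimators, the denominator may be replaced by $\mathbb E\|x(S)-\mathbb Ex(S)\|^2$.*

*Proof.* Fix $s$, and let $\hat g(s)$ be the output when $S=s$. The vector $X(s)$ is uncorrelated with the jointly Gaussian family $\{W(v_j):\mathcal T_j\cap s\ne\emptyset\}$. It is therefore independent of $\hat g(s)$, and $\mathbb E\langle\hat g(s),X(s)\rangle=0$.

Next, $X(s)$ equals $\langle v_j,x(s)\rangle W(v_j)$ plus a centered vector independent of $W(v_j)$. Hence

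$$\mathbb E\langle g_j,X(s)\rangle=\langle v_j,x(s)\rangle\sqrt C\;\mathbb E\|W(v_j)\|=\langle v_j,x(s)\rangle\sqrt{C\kappa_ll}.$$

Summing over $j$ and averaging over $s$ gives (6).

These gradients satisfy Assumption 1, and $\mathbb E\|X(S)\|^2=l\,\mathbb E\|x(S)\|^2$. Averaging over the seed and applying Cauchy–Schwarz gives (7). For an unbiased estimator, $\mathbb E[g-\hat g\mid W]=0$, so we may first subtract $W(\mathbb Ex(S))$ from $X(S)$. ∎

We mostly use the following choice. Let $\mathcal R$ be a family of sets of workers that contains every subset of $\mathcal T_j$ for $j\in J$. Given weights $w_R>0$, put

$$x(s)_R=\frac{\sqrt{w_R}}{\delta_R}\,\eta_R(s),\qquad (v_j)_R=\frac{\lambda_j\mathbf 1[R\subseteq\mathcal T_j]}{\sqrt{w_R}},\qquad\lambda_j=\Big(\sum_{R\subseteq\mathcal T_j}\frac1{w_R}\Big)^{-1/2}.\tag{8}$$

Then $v_j$ is a unit vector, and

$$\langle v_j,x(s)\rangle=\lambda_j\prod_{i\in\mathcal T_j}\Big(1+\frac{\eta_i(s)}{\delta_i}\Big).$$

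This vanishes when $\mathcal T_j\cap s\ne\emptyset$ and has mean $\lambda_j$, as Lemma 2 requires. By (1), $\mathbb E\|x(S)\|^2=\sum_Rw_R/\delta_R$. Centering removes the term $R=\emptyset$.

### B.3 Proof of Theorem 1

**(a)** Assign each partition independently to a $d$-set $R$ with probability $m_R=1/(\delta_Re_d)$. Then

$$\mathbb E\sum_R\delta_Rn_R^2=\sum_R\delta_R\big(n(n-1)m_R^2+nm_R\big)=\frac{n(n-1)+n\binom kd}{e_d}.$$

The minimizing assignment of Scheme I does at least as well. Lemma 1 gives the claim.

**(b)** We may assume $\rho:=\Sigma^{-1/2}<1/(3d)$. Use (8) with

$$J=\{j:|\mathcal T_j|\le d\},\qquad\mathcal R=\{R:|R|\le d\},\qquad w_R=\rho^{|R|-d}.$$

If $|\mathcal T_j|=d-t$ with $t\ge0$, then

$$\lambda_j^{-2}=\rho^t(1+\rho)^{d-t}\le(1+\rho)^d\,4^{-t}.$$

Since $2^t\ge t+1$, and $d+1-|\mathcal T_j|\le0$ outside $J$, the load constraint gives

$$\sum_{j\in J}\lambda_j\ge(1+\rho)^{-d/2}\sum_{j=1}^n(d+1-|\mathcal T_j|)\ge n(1+\rho)^{-d/2}.$$

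The numbers $\delta_i^{-1}$ are non-increasing. So for $1\le r\le d$,

$$r\,e_r=\sum_{|R|=r-1}\delta_R^{-1}\sum_{i\notin R}\delta_i^{-1}\ge\Sigma\,e_{r-1}.$$

Thus $e_{d-t}\le(d\rho^2)^te_d$, and

$$\sum_R\frac{w_R}{\delta_R}=\sum_{t=0}^d\rho^{-t}e_{d-t}\le\frac{e_d}{1-d\rho}.$$

By (7), $\mathcal E\ge\kappa_l(1+\rho)^{-d}(1-d\rho)/e_d\ge\kappa_l(1-d\rho)^2/e_d$, which implies (b).

**(c)** By hypothesis, there is $\zeta\in(0,1]$ with $\sum_i\zeta/(\zeta+\delta_i)=d$. Let $\mathcal R$ consist of all subsets of $[1:k]$, and put $\nu(R)=\zeta^{|R|}(1-\zeta)^{k-|R|}$. Apply Lemma 2 with $J=[1:n]$ and

$$(v_j)_R=\sqrt{\nu(R)\,\zeta^{-|\mathcal T_j|}}\;\mathbf 1[\mathcal T_j\subseteq R],\qquad x(s)_R=\sqrt{\nu(R)}\;\frac{\mathbf 1[R\cap s=\emptyset]}{\prod_{i\in R}p_i}.$$

Each $v_j$ is a unit vector. Its support is disjoint from that of $x(s)$ when $\mathcal T_j\cap s\ne\emptyset$. We have $\lambda_j=\zeta^{|\mathcal T_j|/2}$, so $\sum_j\lambda_j\ge n\zeta^{d/2}$ by Jensen's inequality. Moreover,

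$$\mathbb E\|x(S)\|^2=\prod_i\Big(1-\zeta+\frac\zeta{p_i}\Big)=\prod_i\Big(1+\frac\zeta{\delta_i}\Big).$$

Let $Y$ be a sum of independent Bernoulli variables with means $\zeta/(\zeta+\delta_i)$. Then (7) gives

$$\mathcal E\ge\frac{\kappa_l\,\zeta^d}{\prod_i(1+\zeta/\delta_i)}=\frac{\kappa_l\Pr(Y=d)}{e_d}.$$

If a sum of independent Bernoulli variables has an integer mean, that mean is a most likely value [14]. Here $\mathbb EY=d$ and $\operatorname{Var}Y\le d$. By Chebyshev's inequality, the at most $5\sqrt d$ integers within distance $2\sqrt d$ of $d$ carry probability at least $3/4$. Hence $\Pr(Y=d)\ge3/(20\sqrt d)>1/(7\sqrt d)$. ∎

### B.4 Proof of Theorem 2

We prove a lemma that allows any $F$. The idea is that the messages can follow only a small part of the test vector $X(s)$, and the rest can be removed without changing (6).

Use (8) with $w_R=\delta_R$, and put $\chi_R=\eta_R/\sqrt{\delta_R}$. The functions $\chi_R$ are orthonormal by (1). Since $1+\delta_i^{-1}=1/p_i$, we have

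$$X(s)=\sum_{R\in\mathcal R}\chi_R(s)W_R,\qquad\lambda_j=\sqrt{\pi_j}.$$

Call a function $Z(s)=\sum_{R\in\mathcal R}\chi_R(s)z_R$, with coefficients in a real Hilbert space, *$B$-admissible* if

$$\sum_R\|z_R\|^2\le B\qquad\text{and}\qquad\Big\|\sum_Ra_Rz_R\Big\|^2\le\sum_Ra_R^2\quad\text{for all real }(a_R).\tag{9}$$

**Lemma 3.** *Consider an $(F,b)$-code, with $B$ as in Theorem 2 and $J,\mathcal R$ as in (8). The patterns $s$ can be partitioned into at most $2^F$ cells $\Omega$, each with a $B$-admissible function $Z_\Omega$, so that*

$$\kappa_l\Big(\sum_{j\in J}\sqrt{\pi_j}\Big)^2\le n^2\mathcal E\sum_\Omega\Pr(\Omega)\Big(\mathbb E\big[\|Z_\Omega(S)\|^2\,\big|\,\Omega\big]+\sum_{R\in\mathcal R}\mathbb E[\chi_R\mid\Omega]^2\Big).$$

*Here $\Omega$ also denotes the event $S\in\Omega$.*

*Proof.* **Step 1: fixing the code.** Assume $\mathcal E<\infty$, and draw the gradients as in Lemma 2. Fix a seed for which the mean squared error over $W$ and $S$ is at most $n^2C\mathcal E$.

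If the code is linear, replace each $g_j$ with $j\in J$ by $\sqrt{C\kappa_l/l}\,W(v_j)$. This is the coordinatewise $L^2$ projection of $g_j$ onto the linear functions of $W$. For each $s$, the error $g-\hat g(s)$ is linear in the gradients, so it is replaced by its own projection. Its mean square does not increase, and (6) is unchanged because $X(s)$ is linear in $W$.

Let the cells $\Omega$ be the nonempty level sets of the feedback map. Let $M_\Omega$ be the tuple of messages that all $k$ encoders would produce for that feedback value. It is a function of $W$. For every $s\in\Omega$, the output $\hat g(s)$ is a function of $M_\Omega$.

**Step 2: the admissible function.** Put $z_R=\mathbb E[W_R\mid M_\Omega]/\sqrt l$, an element of the Hilbert space of square-integrable random vectors in $\mathbb R^l$. Then

$$Z_\Omega(s)=\mathbb E[X(s)\mid M_\Omega]/\sqrt l .$$

The second condition in (9) holds because conditional expectation is an $L^2$ contraction. The first is the claim that $\mathbb E\|\mathbb E[W\mid M_\Omega]\|^2\le Bl$.

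For a linear code, $M_\Omega$ is a linear image of $W$ of rank at most $kbl$. So $\mathbb E[W\mid M_\Omega]$ is an orthogonal projection of $W$ of that rank, and the claim follows.

For a digital code, we use a standard sub-Gaussian estimate (compare [12, 15]). Let $A$ be an event of positive probability and $m=\mathbb E[W\mid A]$. By Jensen's inequality,

$$\exp(\|m\|^2)\le\mathbb E[\exp\langle m,W\rangle\mid A]\le\frac{\exp(\|m\|^2/2)}{\Pr(A)}.$$

Hence $\|m\|^2\le2\ln(1/\Pr(A))$. Averaging over the at most $2^{kbl}$ values of $M_\Omega$ bounds $\mathbb E\|\mathbb E[W\mid M_\Omega]\|^2$ by twice the entropy of $M_\Omega$. This is at most $2kbl\ln2\le Bl$.

**Step 3: shortening the test vector.** Put $\bar X_\Omega=\sum_{s\in\Omega}\Pr(s\mid\Omega)X(s)$. For $s\in\Omega$, define

$$\Delta(s)=\big(X(s)-\bar X_\Omega\big)-\mathbb E\big[X(s)-\bar X_\Omega\,\big|\,M_\Omega\big].$$

Since $\mathbb E[\Delta(s)\mid M_\Omega]=0$, we have $\mathbb E\langle\hat g(s),\Delta(s)\rangle=0$. Since $\sum_{s\in\Omega}\Pr(s\mid\Omega)\Delta(s)=0$ and $g$ does not depend on $s$, we also have $\mathbb E\langle g,\Delta(S)\rangle=0$. Therefore (6) remains true when $X(s)$ is replaced by

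$$X(s)-\Delta(s)=\mathbb E[X(s)\mid M_\Omega]+\big(\bar X_\Omega-\mathbb E[\bar X_\Omega\mid M_\Omega]\big).$$

The two terms on the right are orthogonal in $L^2$. The first has mean square $l\|Z_\Omega(s)\|^2$. The second has mean square at most

$$\mathbb E\|\bar X_\Omega\|^2=l\sum_R\mathbb E[\chi_R\mid\Omega]^2.$$

Applying Cauchy–Schwarz to (6) with this test vector proves the lemma. ∎

To prove Theorem 2, take $J=[1:n]$ and let $\mathcal R$ consist of all subsets of $[1:k]$. There is a single cell. By orthonormality, $\mathbb E\|Z_\Omega(S)\|^2=\sum_R\|z_R\|^2\le B$ and $\sum_R(\mathbb E\chi_R)^2=1$. This gives the first inequality. The second follows from $\pi_j\ge p_1^{|\mathcal T_j|}$ and Jensen's inequality. ∎

### B.5 Proof of Theorem 3

We write $\lesssim$ and $\gtrsim$ for inequalities up to factors that depend only on $d$ and $\epsilon$.

We use the following consequence of [16, Theorem 2]. Let $\Phi$ be a function of independent variables $y_1,\dots,y_k$, and let $\Phi^{(i)}$ be its value when $y_i$ is replaced by an independent copy $y_i'$. Put $V^+=\sum_i\mathbb E[(\Phi-\Phi^{(i)})_+^2\mid y]$. Then for every real $r\ge2$,

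$$\|(\Phi-\mathbb E\Phi)_+\|_{L^r}\le\sqrt{3r}\,\big\|\sqrt{V^+}\big\|_{L^r}.\tag{10}$$

The next lemma bounds the effect of conditioning on the feedback. Its proof iterates (10), as is done for Rademacher chaos in [16].

**Lemma 4.** *Let $\mathcal R=\{R:|R|\le d\}$, and let $Z$ be $B$-admissible. For a nonempty set $\Omega$ of patterns, put $r=2+\ln(1/\Pr(\Omega))$. Then*

$$\mathbb E\big[\|Z(S)\|^2\,\big|\,\Omega\big]\lesssim\sum_{u=0}^dr^{d-u}\min\{k^u,B\}.$$

*Proof.* Put $y_i=\chi_{\{i\}}(S)$. The two values of $y_i$ have opposite signs and differ by $(p_i(1-p_i))^{-1/2}\le\epsilon^{-1}$. Regard $Z$ as the multilinear polynomial $\sum_Rz_R\prod_{i\in R}y_i$. For $m\ge0$, define

$$\Phi_m(y)=\max\ \big\langle h,\ D^mZ(y)[\xi_1,\dots,\xi_m]\big\rangle,$$

where $D^m$ is the $m$-th derivative. The maximum is over $h$ in the unit ball of the Hilbert space and unit vectors $\xi_1,\dots,\xi_m\in\mathbb R^k$. Thus $\Phi_0=\|Z\|$ and $\Phi_{d+1}=0$.

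Let $h,\xi$ attain the maximum at $y$. The function $\varphi(\cdot)=\langle h,D^mZ(\cdot)[\xi]\rangle$ is affine in each variable and is everywhere at most $\Phi_m$. Hence

$$\Phi_m-\Phi_m^{(i)}\le(y_i-y_i')\,\partial_i\varphi(y).$$

Since $\|\nabla\varphi(y)\|\le\Phi_{m+1}(y)$, we obtain $V^+\le\epsilon^{-2}\Phi_{m+1}^2$. By (10),

$$\|\Phi_m\|_{L^r}\le\mathbb E\Phi_m+\epsilon^{-1}\sqrt{3r}\,\|\Phi_{m+1}\|_{L^r}.$$

Iterating gives

$$\|\Phi_0\|_{L^r}^2\lesssim\sum_{m=0}^dr^m(\mathbb E\Phi_m)^2.\tag{11}$$

Each condition in (9) now bounds $\Phi_m$. By Cauchy–Schwarz, orthonormality and the first condition,

$$\mathbb E\Phi_m^2\le\sum_{i_1,\dots,i_m}\mathbb E\|\partial_{i_1}\cdots\partial_{i_m}Z\|^2\le d!\sum_R\|z_R\|^2\le d!\,B .$$

For the other bound, write $D^mZ(y)[\xi]=\sum_Ra_Rz_R$, where

$$a_R=\sum_{\substack{i_1,\dots,i_m\in R\\ \text{distinct}}}\xi_{1,i_1}\cdots\xi_{m,i_m}\prod_{i\in R\setminus\{i_1,\dots,i_m\}}y_i .$$

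Each $a_R$ has at most $d!$ terms, and $|y_i|\le\epsilon^{-1}$. Each tuple of distinct indices lies in at most $(d+1)k^{d-m}$ sets of $\mathcal R$. The second condition therefore gives

$$\Phi_m^2\le\max_\xi\sum_Ra_R^2\le(d+1)!\,\epsilon^{-2d}\,k^{d-m}.$$

So $(\mathbb E\Phi_m)^2\lesssim\min\{k^{d-m},B\}$. Finally, Hölder's inequality gives

$$\mathbb E[\Phi_0^2\mid\Omega]\le\Pr(\Omega)^{-2/r}\|\Phi_0\|_{L^r}^2\le\exp(2)\,\|\Phi_0\|^2_{L^r}.$$

Substituting (11), with $u=d-m$, proves the lemma. ∎

**Proof of (a).** Take $J=\{j:|\mathcal T_j|\le d\}$ and $\mathcal R=\{R:|R|\le d\}$ in Lemma 3. The load constraint gives $|J|\ge n/(d+1)$. Also $\pi_j\ge\epsilon^d$ on $J$, and $\kappa_l\ge1/2$. So the left side of Lemma 3 is $\gtrsim n^2$.

Lemma 4 bounds the term involving $Z_\Omega$. The same bound applies to the other term, because

$$\sum_R\mathbb E[\chi_R\mid\Omega]^2=\max_{\|a\|=1}\Big(\mathbb E\Big[\sum_Ra_R\chi_R\,\Big|\,\Omega\Big]\Big)^2$$

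and each scalar function $\sum_Ra_R\chi_R$ with $\|a\|=1$ is $1$-admissible. Writing $r_\Omega=2+\ln(1/\Pr(\Omega))$, we obtain

$$\frac1{\mathcal E}\lesssim\sum_{u=0}^d\min\{k^u,kb\}\sum_\Omega\Pr(\Omega)\,r_\Omega^{\,d-u}.$$

There are at most $2^F$ cells. Hence, for $t\ge0$, those with $r_\Omega>2+F\ln2+t$ have total probability at most $\exp(-t)$. The inner sum is therefore $\lesssim(F+1)^{d-u}$. Since $F+1\le2k$, the resulting term for $u=0$ is at most twice the term for $u=1$. This proves $\mathcal E\gtrsim1/N$.

For the term $1/n$, apply Lemma 2 with $\mathcal R=J=[1:n]$, the standard basis vectors $v_j$, and $x(s)_j=\mathbf 1[\mathcal T_j\cap s=\emptyset]$. Then $\lambda_j=\pi_j$ and $\mathbb E\|x(S)\|^2=\sum_j\pi_j$. By (7) and Jensen's inequality,

$$n^2\mathcal E\ge\kappa_l\sum_j\pi_j\ge\kappa_l\,n\,\epsilon^d .$$

Together the two bounds prove (a).

**Proof of (b).** If $k<4d$, then $N\le(k+1)^d\lesssim1$. In this case store everything on worker 1 and output $\mathbb I_1g/(1-p_1)$, which has error $\delta_1\le\epsilon^{-1}$.

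Now let $k\ge4d$, and choose $u$ attaining the maximum in $N$. If $F<d-u$, take $u=d$ instead. This loses at most a factor $d^d$. We then have $k_0\ge d-u$, and we use Scheme II. Its output (4) equals (2), by (5) and the identity

$$1-\eta_{Q\cup U}=(1-\eta_Q)+(1-\eta_U)\,\eta_Q .$$

Let $A$ be the number of virtual workers. There are $\binom{k_0}{d-u}\gtrsim(F+1)^{d-u}$ choices of $Q$. At least $k/2$ workers are outside the committee. If at least $k/4$ of them lie in exactly $b$ sets of $\mathcal U$, then $|\mathcal U|\ge kb/(4u)$. Otherwise, at least $k/4\ge u$ of them lie in fewer than $b$ sets. By maximality, all their $u$-subsets belong to $\mathcal U$, so $|\mathcal U|\ge(k/(4u))^u$. In both cases $A\gtrsim N$.

Since $n_R\le\lceil n/A\rceil$ and $\delta_R\le\epsilon^{-d}$, Lemma 1 gives

$$\mathcal E\le\frac{\epsilon^{-d}}{n^2}\sum_Rn_R^2\le\epsilon^{-d}\Big(\frac1A+\frac1n\Big).\tag{12}$$

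**Proof of (c).** We use unbiased stochastic rounding, as in [17]. Suppose $\|f\|\le\Lambda$ for a known $\Lambda>0$, and let $t\ge0$ be an integer. Round each coordinate of $f$ at random, without bias, to an adjacent multiple of $\Lambda2^{-t}/\sqrt l$. The total variance is at most $\Lambda^24^{-t}$.

The resulting integer vector has $\ell_1$ norm at most $l(2^t+1)$. The number of such vectors is at most

$$2^l\binom{l(2^t+2)}{l}\le2^{(t+5)l}.$$

So $t+5$ bits per coordinate suffice.

Round each vector uploaded in (b) independently, and let the master use one received copy of each. The estimator stays unbiased. A vector that involves $m$ partitions has norm at most $\epsilon^{-d}m\sqrt C$, and its decoding coefficient is $\lesssim1$ in absolute value. Each partition is involved in at most $d$ of the vectors $f_i$ and $f_U$. Hence rounding increases $\mathcal E$ by $\lesssim4^{-t}$. With $t=\lceil d\log_2k\rceil$, this is $\lesssim1/N$.

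If $F=0$ and $k\ge4d$, then $u=d$ and the uploaded vectors are the $h_R$ themselves. Rounding with $t=0$ then adds $\lesssim n^{-2}\sum_Rn_R^2$, which is bounded as in (12). If $k<4d$, then $t=0$ suffices because $N\lesssim1$. ∎

### B.6 Proof of Theorem 4

The upper bound is Lemma 1. For the lower bound, let $\alpha$ solve (P2), and put

$$Y_R=\sum_j\alpha_R^j,\qquad\tau_j=\min_{\emptyset\ne R\subseteq\mathcal T_j}\delta_RY_R .$$

If $\alpha_R^j>0$, then $\delta_RY_R=\tau_j$. Otherwise, moving a little weight of partition $j$ from $R$ to a minimizing set would lower the objective. It follows that $\tau_j>0$ and

$$\sum_j\tau_j=\sum_{j,R}\alpha_R^j\,\delta_RY_R=V .$$

Use (8) with $J=[1:n]$ and $\mathcal R$ the family of all subsets of the sets $\mathcal T_j$. Take $w_R=(\delta_RY_R)^2>0$ for nonempty $R$. The centered denominator in Lemma 2 is

$$\sum_{R\ne\emptyset}\frac{w_R}{\delta_R}=V,$$

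whatever the value of $w_\emptyset$. As $w_\emptyset\to\infty$, the limit of $\lambda_j$ is at least $\tau_j/\sqrt{2^{d_{\max}}-1}$. Every unbiased estimator therefore satisfies $n^2\mathcal E\ge\kappa_lV/(2^{d_{\max}}-1)$. ∎
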